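\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fock}{\mathcal{F}^2}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Sharp square-restricted phase retrieval]{The golden ratio and sharp square-restricted phase retrieval at the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bortolotto and Ramos proved that
\[
 \norm{F^2-F(0)^2}_{L^2(\gamma)}\leq C\inf_{c\in\R}\norm{\abs F^2-c}_{L^2(\gamma)}
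\]
for entire functions $F$ on $\C$ whose square lies in Fock space. We show that the best constant is the golden ratio $\phi$, on $\C^d$ for every $d$. The nonconstant extremizers are exactly the nonzero multiples of $\phi^2-\ee^{\xi\cdot z}$ with $\abs\xi^2=\log\phi$. We also compute the exact modulus of square-restricted stability at the Gaussian, whose best Lipschitz constant is $\sqrt{2+\sqrt2}$. In dimension one, we extend both inequalities to all Hermite windows, with a non-explicit constant independent of the order. For the first Hermite window the best Lipschitz constant is again $\sqrt{2+\sqrt2}$.
\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform of a signal $f\in L^2(\R)$ with window $g\in L^2(\R)$ is
\[
 V_gf(x,\omega)=\int_\R f(t)\overline{g(t-x)}\ee^{-2\pi\ii t\omega}\dd t.
\]
In phase retrieval one observes only $\abs{V_gf}$ and wants to recover $f$ up to a unimodular factor. Let $h_0(t)=2^{1/4}\ee^{-\pi t^2},h_1,h_2,\dots$ be the normalized Hermite functions. When $g=h_0$, the Bargmann transform turns this into a problem about entire functions \cite[Section~3.4]{Gro}. On $\C^d$, put
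\[
 \mathrm{d}\gamma(z)=\pi^{-d}\ee^{-\abs z^2}\dd m(z),\qquad \norm{H}_p=\norm{H}_{L^p(\gamma)},\qquad \xi\cdot z=\sum_j\xi_jz_j,
\]
where $m$ is Lebesgue measure. The Fock space $\Fock(\C^d)$ consists of the entire functions in $L^2(\gamma)$, and $e_\alpha=z^\alpha/\sqrt{\alpha!}$ is an orthonormal basis. The rescaled Bargmann transform sends $h_n$ to $e_n$. In particular, the Gaussian becomes the constant $1$.

Phase retrieval from frames is never uniformly stable in infinite dimensions \cite{CCD,AG}, so stability has to be studied one signal at a time. For the Gaussian window, the estimates in \cite{ADGY,GR} tie it to the connectivity of the spectrogram, with the measurement error taken in a Sobolev norm. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{Ber} obtained stability in the $L^2$ norm at the Gaussian:
\begin{equation}\label{eq:Ber}
 \inf_{\abs\lambda=1}\norm{G-\lambda}_2\leq C\norm{\abs G-1}_2,\qquad G\in\Fock(\C).
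\end{equation}
Bortolotto and Ramos \cite{BR} then found a complex-analytic proof for squares $G=F^2$. They derived it from the coercivity estimate
\begin{equation}\label{eq:BR}
 \norm{F^2-F(0)^2}_2\leq C\inf_{c\in\R}\norm{\abs F^2-c}_2,
\end{equation}
which they proved for $d=1$ with an unspecified constant.

We determine how far these square-restricted estimates can be improved. In \eqref{eq:BR}, the function $F=z$ gives the ratio $\sqrt2$. So does $F=1+\varepsilon v$ in the limit $\varepsilon\to0$, for every nonconstant polynomial $v$. The best constant is nevertheless larger, and it is attained by a superposition of two Gaussians at a specific distance. Write
\[
 \XX=\{F\text{ entire on }\C^d: F^2\in\Fock(\C^d)\},\qquad \phi=\frac{1+\sqrt5}{2}.
\]

\begin{theorem}\label{thm:main}
For every $d\geq1$ and every $F\in\XX$,
\[
 \norm{F^2-F(0)^2}_2\leq\phi\,\inf_{c\in\R}\norm{\abs F^2-c}_2.
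\]
Equality holds if and only if $F$ is constant or
\[
 F(z)=\lambda\bigl(\phi^2-\ee^{\xi\cdot z}\bigr),\qquad\lambda\in\C,\quad\xi\in\C^d,\quad\abs\xi^2=\log\phi.
\]
\end{theorem}

The stability estimate for squares is not homogeneous. Its optimal form is therefore a function of the measurement error, namely
\[
 \Omega(\delta)=\sup\Bigl\{\inf_{\abs\lambda=1}\norm{F^2-\lambda}_2:\ F\in\XX,\ \norm{\abs F^2-1}_2\leq\delta\Bigr\}.
\]

\begin{theorem}\label{thm:modulus}
Let $d\geq1$. If $0<\delta^2<5/9$, then
\[
 \Omega(\delta)^2=\delta^2+\frac{2(y+1)}{y^3(y+2)},\qquad\text{where $y>1$ solves}\quad\delta^2=\frac{2y+3}{y^2(y+2)^2}.
\]
The supremum is attained by a multiple of $y^2-\ee^{\xi\cdot z}$ with $\abs\xi^2=\log y$. If $\delta^2\geq5/9$, then
\[
 \Omega(\delta)^2=\delta^2+1+\sqrt{2\delta^2-1},
\]
and the supremum is attained by a multiple of $z_1$. Moreover,
\begin{equation}\label{eq:lip}
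 \inf_{\abs\lambda=1}\norm{F^2-\lambda}_2\leq\sqrt{2+\sqrt2}\;\norm{\abs F^2-1}_2,\qquad F\in\XX,
\end{equation}
with equality for $F=2^{-1/4}z_1$.
\end{theorem}

Letting $y\to\infty$ gives $\Omega(\delta)^2/\delta^2=2+\frac32(\delta^2/2)^{1/3}+O(\delta^{4/3})$ as $\delta\to0$.

The proof in \cite{BR} relies on a consequence of the Cauchy--Riemann equations, and its authors point out that it does not reach the higher Hermite windows. We show that the inequalities themselves remain true there, with no deterioration as the order grows.

\begin{theorem}\label{thm:hermite}
There is an absolute constant $C$ with the following property. Let $k\geq0$ and $f\in L^2(\R)$, and put $U_f=V_{h_k}f$ and $U_0=V_{h_k}h_0$. Then
\begin{align}
 \norm{U_f^2-\langle f,h_0\rangle^2U_0^2}_{L^2(\R^2)}&\leq C\inf_{c\in\R}\norm{\abs{U_f}^2-c\abs{U_0}^2}_{L^2(\R^2)},\label{eq:H1}\\
 \inf_{\abs\lambda=1}\norm{U_f^2-\lambda U_0^2}_{L^2(\R^2)}&\leq C\norm{\abs{U_f}^2-\abs{U_0}^2}_{L^2(\R^2)}.\label{eq:H2}
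\end{align}
For $k=1$, the best constant in \eqref{eq:H2} is $\sqrt{2+\sqrt2}$, and it is attained by $f=2^{1/4}h_3$.
\end{theorem}

For $k=0$, these are the estimates of \cite{BR} applied to $F(z)=\sum_n\langle f,h_n\rangle e_n(z/\sqrt2)$.

Theorems~\ref{thm:main} and~\ref{thm:modulus} are proved in three steps. We write the $L^4(\gamma)$ norm as the Schatten norm of a Hankel matrix, following Janson, Peetre and Rochberg \cite{JPR}. We then compress this matrix to a plane determined by the function itself. This gives the optimal lower bound for the fourth moment in terms of the third, and its equality case is a functional equation for the exponential. What remains is an optimization in two variables. These steps occupy Section~\ref{sec:main}. Section~\ref{sec:hermite} proves Theorem~\ref{thm:hermite}, and Section~\ref{sec:comments} discusses related work.

\section{Main argument}\label{sec:main}

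We equip $\XX$ with the norm of $L^4(\gamma)$. Polynomials are dense in $\XX$. Indeed, the rotations $F\mapsto F(\ee^{\ii\theta}\,\cdot)$ are isometric and strongly continuous, so the Fej\'er means of the homogeneous expansion of $F$ converge to $F$. Each monomial is an $L^4(\gamma)$ limit of difference quotients in $\xi$ of $E_\xi(z)=\ee^{\xi\cdot z}$. Hence the span of the $E_\xi$ is also dense.

Let $S_p$ denote the Schatten classes, so that $\norm{T}_{S_4}^4=\norm{TT^*}_{S_2}^2=\tr(TT^*TT^*)$. For $F\in\XX$, define a matrix $T_F$ by
\begin{equation}\label{eq:T}
 F(z+w)=\sum_{\alpha,\beta}T_F(\alpha,\beta)e_\alpha(z)e_\beta(w),
 \qquad\text{that is,}\qquad
 T_F(\alpha,\beta)=\int F\,\overline{e_\alpha e_\beta}\dd\gamma.
\end{equation}
The following identity belongs to the theory of Hankel forms on Fock space \cite{JPR,Pee}. We prove it in our normalization.

\begin{lemma}\label{lem:hankel}
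Every $F\in\XX$ satisfies $\norm{T_F}_{S_4}=\norm F_4$.
\end{lemma}

\begin{proof}
Let $\mathbf x_\xi=(\xi^\alpha/\sqrt{\alpha!})_\alpha$ be the column of coefficients of $E_\xi$. Then $T_{E_\xi}=\mathbf x_\xi\mathbf x_\xi^{\mathsf T}$ and $\mathbf x_\eta^*\mathbf x_\xi=\ee^{\xi\cdot\bar\eta}$. Therefore, if $F_j=E_{\xi_j}$,
\[
 \tr(T_{F_1}T_{F_2}^*T_{F_3}T_{F_4}^*)=\ee^{(\xi_1+\xi_3)\cdot\overline{(\xi_2+\xi_4)}}=\int F_1\overline{F_2}F_3\overline{F_4}\dd\gamma.
\]
This proves the lemma on the span of the exponentials. By density, $F\mapsto T_F$ extends to an isometry of $\XX$ into $S_4$. The extension is still given by \eqref{eq:T}, because each entry is continuous on $\XX$.
\end{proof}

The next inequality is the source of both sharp constants.

\begin{lemma}\label{lem:moment}
Let $v\in\XX$ satisfy $v(0)=0$ and $\norm v_2=1$, and put $b=\int\abs v^2v\dd\gamma$. Then
\begin{equation}\label{eq:moment}
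 \norm v_4^4\geq2+4\abs b^2+\abs b^4.
\end{equation}
For each $b\in\C$, the functions $v$ that have this value of $b$ and give equality are exactly
\begin{equation}\label{eq:ext}
 v(z)=\begin{cases}\xi\cdot z\quad\text{with }\abs\xi=1,&b=0,\\[2pt]
 (\ee^{\xi\cdot z}-1)/\bar b\quad\text{with }\ee^{\abs\xi^2}=1+\abs b^2,&b\neq0.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Write $T=T_v$. If $x,y\in\XX$ have coefficient columns $\mathbf x,\mathbf y$, then
\[
 \mathbf x^*T\,\overline{\mathbf y}=\int v\,\overline{xy}\dd\gamma.
\]
This is \eqref{eq:T} for polynomials, and both sides are continuous on $\XX\times\XX$. Let $W:\C^2\to\ell^2$ be the isometry whose columns are the coefficients of the orthonormal pair $1,v$. We obtain
\[
 \Gamma:=W^*T\,\overline W=\begin{pmatrix}0&1\\1&\bar b\end{pmatrix},
 \qquad
 \norm\Gamma_{S_4}^4=1+2\abs b^2+(1+\abs b^2)^2.
\]
The last quantity is the right-hand side of \eqref{eq:moment}.

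For any orthogonal projection $P$ and any $A\in S_4$, discarding the off-diagonal blocks of $AA^*$ gives
\[
 \norm A_{S_4}^4\geq\norm{PA}_{S_4}^4+\norm{(I-P)A}_{S_4}^4.
\]
By taking adjoints, the same holds with the projections on the right. We use $P=WW^*$ on the left and $\overline P$ on the right. Since $PT\overline P=W\Gamma W^{\mathsf T}$, Lemma~\ref{lem:hankel} gives
\[
 \norm v_4^4\geq\norm\Gamma_{S_4}^4+\norm{PT(I-\overline P)}_{S_4}^4+\norm{(I-P)T}_{S_4}^4.
\]
This proves \eqref{eq:moment}, and equality holds precisely when $T=W\Gamma W^{\mathsf T}$. By \eqref{eq:T}, this condition reads
\begin{equation}\label{eq:functional}
 v(z+w)=v(z)+v(w)+\bar b\,v(z)v(w).
\end{equation}
If $b=0$, then $v$ is linear. Otherwise $G=1+\bar bv$ satisfies $G(z+w)=G(z)G(w)$ and $G(0)=1$, so $G=E_\xi$ for some $\xi$. In both cases $\norm v_2=1$ determines $\abs\xi$ as in \eqref{eq:ext}.

Conversely, for any $b$, the function in \eqref{eq:ext} vanishes at $0$, has norm one and solves \eqref{eq:functional}. Thus $T_v=W\Gamma W^{\mathsf T}$ with this $b$. It follows that $\int\abs v^2v\dd\gamma=b$ and that equality holds.
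\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both sides vanish on constants. Any other $F$ can be multiplied by a nonzero scalar so that $F=a+v$, with $a\geq0$ and $v$ as in Lemma~\ref{lem:moment}. Put $\kappa=\norm v_4^4$. The functions $v$ and $v^2$ have mean zero, and the optimal $c$ is $\norm F_2^2=a^2+1$. Hence
\begin{align*}
 \norm{F^2-F(0)^2}_2^2&=4a^2+4a\re b+\kappa,\\
 \inf_c\norm{\abs F^2-c}_2^2&=2a^2+4a\re b+\kappa-1.
\end{align*}
Using $\phi^2=\phi+1$ and $\phi^3=2\phi+1$, we find that
\begin{align*}
 \phi^2\inf_c\norm{\abs F^2-c}_2^2&-\norm{F^2-F(0)^2}_2^2
 =\frac2\phi a^2+4\phi a\re b+\phi\kappa-\phi^2\\
 &=\frac2\phi\abs{a+\phi^2b}^2+\phi\Bigl(\abs b^2-\frac1\phi\Bigr)^2+\phi\bigl(\kappa-2-4\abs b^2-\abs b^4\bigr).
\end{align*}
All three terms are nonnegative, the last by Lemma~\ref{lem:moment}. They vanish together exactly when $b=-\phi^{-1/2}$, $a=-\phi^2b$, and $v=(E_\xi-1)/b$ with $\ee^{\abs\xi^2}=1+1/\phi=\phi$. In that case
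\[
 F=\frac{E_\xi-1-\phi^2b^2}{b}=\frac{E_\xi-\phi^2}{b}.\qedhere
\]
\end{proof}

\subsection{Proof of the formula for the modulus of stability}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
After multiplication by a unimodular constant, write $F=a+sv$, with $a,s\geq0$ and $v$ as in Lemma~\ref{lem:moment}. Then
\begin{equation}\label{eq:dist}
 \inf_{\abs\lambda=1}\norm{F^2-\lambda}_2^2=\norm F_4^4-2a^2+1=\norm{\abs F^2-1}_2^2+2s^2.
\end{equation}
So we must find the largest $s$ compatible with a given error, and we may assume $s>0$. Put $t=s\abs b$ and $u=a^2+s^2$. Lemma~\ref{lem:moment} gives
\begin{align*}
 \norm{\abs F^2-1}_2^2&=(u-1)^2+2a^2s^2+4as^3\re b+s^4(\norm v_4^4-1)\\
 &\geq(u-1)^2+us^2+s^2(a-2t)^2+t^4=:\Psi_s(a,t).
\end{align*}
For all $a,t\geq0$, equality is attained by taking $b=-t/s$ in \eqref{eq:ext}.

Since $s^2\leq u$,
\begin{equation}\label{eq:elementary}
 (u-1)^2+us^2\geq s^2\Bigl(2u-2+\frac1u\Bigr)\geq2(\sqrt2-1)s^2.
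\end{equation}
Together with \eqref{eq:dist}, this proves \eqref{eq:lip}. For $F=2^{-1/4}z_1$ every step is an equality.

Next we compute $\psi(s)=\min_{\R^2}\Psi_s$. The minimum exists, and it is attained with $a,t\geq0$ because $\Psi_s(\abs a,\abs t)\leq\Psi_s(a,t)$. The critical points solve
\[
 a(a^2+2s^2-1)=s^2t,\qquad s^2a=t(t^2+2s^2).
\]
If $t=0$, then $a=0$. If $t\neq0$, put $y=1+t^2/s^2>1$. The two equations become
\begin{equation}\label{eq:crit}
 a=(y+1)t,\qquad s^2=\frac{y+1}{y^3(y+2)}.
\end{equation}
At such a point $u-1=-s^2y/(y+1)$, and
\[
 \Psi_s(a,t)=s^4\Bigl(\frac{y^2}{(y+1)^2}+2y^3-y^2\Bigr)=\frac{2y+3}{y^2(y+2)^2}.
\]
As $y$ runs from $1$ to $\infty$, this value decreases strictly from $5/9$ to $0$. Meanwhile $s^2$ in \eqref{eq:crit} decreases strictly from $2/3$ to $0$.

If $s^2\geq2/3$, the origin is the only critical point, so $\psi(s)=2s^4-2s^2+1$. If $s^2<2/3$, the origin is not a minimum, because
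\[
 \Psi_s(a,a/2)=\Psi_s(0,0)+(3s^2-2)a^2+O(a^4).
\]
In that range the minimum is therefore given by \eqref{eq:crit}. Thus $\psi$ is an increasing bijection of $(0,\infty)$, and \eqref{eq:dist} yields
\[
 \Omega(\delta)^2=\delta^2+2\bigl(\psi^{-1}(\delta^2)\bigr)^2.
\]
This is the stated formula. For $\delta^2\geq5/9$ the supremum is attained by $sz_1$. For $\delta^2<5/9$ it is attained by
\[
 (y+1)t-\frac{s^2}{t}(E_\xi-1)=\frac{s^2}{t}(y^2-E_\xi),\qquad\ee^{\abs\xi^2}=y.\qedhere
\]
\end{proof}

\section{Hermite windows}\label{sec:hermite}

For the window $h_k$, the Gaussian will correspond to a matrix of rank $k+1$ instead of rank one. We treat the modes that are small compared with $k$ by comparison with an average of rank-one problems. The other modes are seen in a block of the matrix where the Gaussian is negligible.

Since $f\mapsto U_f$ is bounded from $L^2(\R)$ to $L^2\cap L^\infty(\R^2)$, it is enough to work in the space $\PP$ of finite linear combinations of Hermite functions. Besides Moyal's orthogonality relations \cite[Theorem~3.2.1]{Gro}, we use the following classical facts.
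\begin{enumerate}
\item[(a)] The function $U_{h_n}\overline{U_{h_\ell}}$ is a radial function times $\ee^{\ii(\ell-n)\arg(x+\ii\omega)}$; see \cite[Section~1.9]{Fol}.
\item[(b)] Triangular truncation of finite matrices is bounded in $S_4$, with a norm independent of the size. This is Macaev's theorem; see \cite[Chapter~III]{GK}.
\end{enumerate}

\subsection{The matrix model}

Let $R$ be the unitary operator on $L^2(\R^2)$ given by
\[
 RH(x,y)=H\Bigl(\frac{x+y}{\sqrt2},\frac{x-y}{\sqrt2}\Bigr).
\]
For $f,g\in\PP$, define functions $[f,g]_\ell$ and finite matrices $A_f$ and $B$ by
\[
 R(f\otimes g)=\sum_\ell[f,g]_\ell\otimes h_\ell,\qquad R(f\otimes h_k)=\sum_{i,j}A_f(i,j)\,h_i\otimes h_j,\qquad B=A_{h_0}.
\]
Then $[f,g]_{2j}=[g,f]_{2j}$, $A_f^{\mathsf T}=(-1)^kA_f$ and $\norm{A_f}_{S_2}=\norm f_{L^2}$.

The Bargmann transform commutes with real orthogonal substitutions. Hence $R(h_n\otimes h_k)$ corresponds to the polynomial $(z+w)^n(z-w)^k/\sqrt{2^{n+k}n!\,k!}$. In particular, $A_{h_n}$ is supported on $i+j=k+n$, and its entry $(k+n,0)$ is nonzero. With $q_j=4^{-j}\binom{2j}{j}$, we also read off
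\begin{equation}\label{eq:coeff}
\begin{gathered}
 \abs{B(i,k-i)}^2=2^{-k}\tbinom ki,\qquad [h_n,h_0]_\ell=\sqrt{2^{-n}\tbinom n\ell}\;h_{n-\ell},\\
 R(h_n\otimes h_n)=\sum_{j=0}^n(-1)^j\sqrt{q_jq_{n-j}}\;h_{2n-2j}\otimes h_{2j}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:model}
For $f_1,\dots,f_4\in\PP$,
\[
 2\int U_{f_1}\overline{U_{f_2}}U_{f_3}\overline{U_{f_4}}\dd m
 =\tr(A_{f_1}A_{f_2}^*A_{f_3}A_{f_4}^*)
 =\sum_{j=0}^kq_jq_{k-j}\bigl\langle[f_1,f_3]_{2j},[f_2,f_4]_{2j}\bigr\rangle.
\]
\end{lemma}

\begin{proof}
By Plancherel's theorem in $\omega$, the integral equals
\[
 \int f_1(s_1)\overline{f_2(s_2)}f_3(s_3)\overline{f_4(s_4)}\prod_{i=1}^4h_k(s_i-\tau)\dd s_1\dd s_2\dd s_3\dd\tau,\qquad s_4=s_1-s_2+s_3.
\]
Substitute $\sqrt2\,(s_1,s_2,s_3,\tau)=(x+y,\,x'+y,\,x'+y',\,y+y')$, which has Jacobian $1/2$. With $H_i=R(f_i\otimes h_k)$, the integrand becomes $H_1(x,y)\overline{H_2(x',y)}H_3(x',y')\overline{H_4(x,y')}$. Since $A_{f_i}$ is the matrix of the integral operator with kernel $H_i$, this proves the first equality.

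Applying the substitution $R$ in the double integral for $U_fU_g$ and using \eqref{eq:coeff}, we get
\[
 (U_fU_g)(x,\omega)=\sum_{j=0}^k(-1)^j\sqrt{q_jq_{k-j}}\;\bigl(V_{h_{2k-2j}}[f,g]_{2j}\bigr)(\sqrt2x,\sqrt2\omega).
\]
Moyal's relations now show that the first and third expressions agree.
\end{proof}

We normalize the measure and the Schatten norms by setting
\[
 \mathrm{d}\mu=2q_k^{-1}\dd m,\qquad\abs A_p=q_k^{-1/p}\norm A_{S_p},\qquad\norm f_*=\norm{U_f}_{L^4(\mu)}=\abs{A_f}_4,
\]
so that $\norm{h_0}_*=1$. For $0\leq M\leq\infty$, let $\PP_M$ be the linear span of the $h_n$ with $1\leq n\leq M$. After multiplication by a unimodular constant, we may write $f=ah_0+v$, with $a\geq0$ and $v\in\PP_\infty$. Put
\[
 N_2=\int\abs{U_v}^2\abs{U_0}^2\dd\mu,\qquad N_3=\int\abs{U_v}^2U_v\overline{U_0}\dd\mu,\qquad N_4=\norm v_*^4,
\]
and
\[
 \varepsilon=\varepsilon(f)=\inf_c\norm{\abs{U_f}^2-c\abs{U_0}^2}_{L^2(\mu)}=\inf_c\abs{A_fA_f^*-cBB^*}_2.
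\]
By (a), both $U_v\overline{U_0}\abs{U_0}^2$ and $(U_v\overline{U_0})^2$ have integral zero. So the optimal $c$ is $a^2+N_2$, and
\begin{equation}\label{eq:eps}
\begin{aligned}
 \varepsilon^2&=\norm{2a\re(U_v\overline{U_0})+\abs{U_v}^2-N_2\abs{U_0}^2}_{L^2(\mu)}^2\\
 &=2a^2N_2+4a\re N_3+N_4-N_2^2.
\end{aligned}
\end{equation}
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:linear}
 a\sqrt{2N_2}\leq\varepsilon+\norm v_*^2,\qquad N_2\leq\norm v_*^2.
\end{equation}
The main task is to prove, with $K$ independent of $k$, that
\begin{equation}\label{eq:goal}
 \norm v_*^2\leq K\,\varepsilon(ah_0+v)\qquad\text{for all }a\geq0.
\end{equation}

\subsection{Low and high modes}

Fix $\beta=2^{-10}$.

\begin{lemma}\label{lem:low}
Estimate \eqref{eq:goal} holds with $K=14$ for $v\in\PP_{\beta k}$.
\end{lemma}

\begin{proof}
We may assume $\beta k\geq1$. Regard $g\in\PP$ as a polynomial through $h_n\leftrightarrow e_n$. For $0\leq\theta\leq\pi/2$, let $T_g^\theta$ be the matrix of $g(z\sin\theta+w\cos\theta)$ in the basis $e_i(z)e_j(w)$. Then
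\begin{equation}\label{eq:loss}
 \tr\bigl(T^\theta_{f_1}(T^\theta_{f_2})^*T^\theta_{f_3}(T^\theta_{f_4})^*\bigr)=\sum_\ell(\cos2\theta)^\ell\bigl\langle[f_1,f_3]_\ell,[f_2,f_4]_\ell\bigr\rangle.
\end{equation}
Indeed, both sides make sense for $f_j=E_{\xi_j}$, where they equal
\[
 \exp\Bigl(\tfrac12(\xi_1+\xi_3)\overline{(\xi_2+\xi_4)}+\tfrac12\cos2\theta\,(\xi_1-\xi_3)\overline{(\xi_2-\xi_4)}\Bigr).
\]
Comparing Taylor coefficients gives \eqref{eq:loss} for polynomials.

The average of $(\cos2\theta)^\ell$ over $[0,\pi/2]$ is $q_j$ if $\ell=2j$, and zero if $\ell$ is odd. Lemma~\ref{lem:model} expresses $N_2,N_3,N_4$ as sums with weights $q_jq_{k-j}/q_k$. Let $\tilde N_2,\tilde N_3,\tilde N_4$ be the same sums with weights $q_j$.

The matrix $\Pi=T_{h_0}^\theta$ is the projection onto the coordinate $0$. Take $c=a^2+\tilde N_2$. Expanding by \eqref{eq:loss}, and using $\langle[v,g]_0,h_0\rangle=0$ for all $g$, we see that the average of $\norm{T_f^\theta(T_f^\theta)^*-c\Pi}_{S_2}^2$ is
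\[
 \tilde\varepsilon^2:=2a^2\tilde N_2+4a\re\tilde N_3+\tilde N_4-\tilde N_2^2.
\]
Compressing by $I-\Pi$ gives
\[
 \norm{(I-\Pi)T_v^\theta}_{S_4}^4\leq\norm{T_f^\theta(T_f^\theta)^*-c\Pi}_{S_2}^2.
\]
Moreover, $\Pi T_v^\theta\Pi=0$ and $(T_v^\theta)^{\mathsf T}=T_v^{\pi/2-\theta}$, so
\[
 \norm{T_v^\theta}_{S_4}\leq\norm{(I-\Pi)T_v^\theta}_{S_4}+\norm{(I-\Pi)T_v^{\pi/2-\theta}}_{S_4}.
\]
Taking fourth powers and averaging, we conclude that $\tilde N_4\leq16\tilde\varepsilon^2$.

Since $v\in\PP_{\beta k}$, only indices $j\leq\beta k$ contribute to the sums. For these,
\[
 1\leq\frac{q_{k-j}}{q_k}=\prod_{n=k-j+1}^k\frac{2n}{2n-1}\leq\frac{k}{k-j}\leq1+2\beta.
\]
Thus $\tilde N_i\leq N_i\leq(1+2\beta)\tilde N_i$ for $i=2,4$. By Cauchy--Schwarz, $\abs{N_3-\tilde N_3}\leq2\beta\sqrt{N_2N_4}$. Now \eqref{eq:eps} and \eqref{eq:linear} give
\[
 \tilde\varepsilon^2\leq\varepsilon^2+8\beta a\sqrt{N_2N_4}+4\beta N_2^2\leq(1+4\beta)\varepsilon^2+16\beta N_4.
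\]
Hence $N_4\leq32\tilde\varepsilon^2\leq96\varepsilon^2+N_4/2$, and so $N_4\leq14^2\varepsilon^2$.
\end{proof}

Let $Q_M$ be the coordinate projection onto the indices $i>(k+M)/2$.

\begin{lemma}\label{lem:high}
Let $M<\infty$, and suppose that \eqref{eq:goal} holds on $\PP_M$ with constant $K$. Then, for all $v\in\PP_\infty$ and $a\geq0$,
\[
 \norm v_*^2\leq C_K\bigl(\varepsilon(ah_0+v)+\abs{Q_MA_vA_v^*Q_M}_2\bigr),
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Write $v=v'+v''$, where $v'\in\PP_M$ and $v''$ contains the modes $n>M$. Put $f'=ah_0+v'$. Then
\[
 \abs{U_f}^2-c\abs{U_0}^2=\bigl(\abs{U_{f'}}^2-c\abs{U_0}^2\bigr)+2a\re(U_{v''}\overline{U_0})+2\re(U_{v''}\overline{U_{v'}})+\abs{U_{v''}}^2.
\]
By (a), the angular frequencies of the first term have size at most $M$, and those of the second have size greater than $M$. These two terms are orthogonal, and therefore
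\[
 \norm{v'}_*^2\leq K\varepsilon(f')\leq K\bigl(\varepsilon(f)+2\norm{v'}_*\norm{v''}_*+\norm{v''}_*^2\bigr).
\]
Absorbing the mixed term gives $\norm{v'}_*^2\leq2K\varepsilon(f)+(4K^2+2K)\norm{v''}_*^2$.

It remains to estimate $v''$. The matrix $A_{v''}$ is supported on $i+j>k+M$, so $(I-Q_M)A_{v''}(I-Q_M)=0$. Since $A_{v''}^{\mathsf T}=\pm A_{v''}$, this gives $\norm{v''}_*\leq2\abs{Q_MA_{v''}}_4$. The matrix $Q_MA_{v''}$ is obtained from $Q_MA_v$ by deleting the entries with $i+j\leq k+M$. After padding with zeros and reversing the columns, this is a triangular truncation. By (b),
\[
 \norm{v''}_*^2\leq C\abs{Q_MA_v}_4^2=C\abs{Q_MA_vA_v^*Q_M}_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:H1} and \eqref{eq:H2}]
Write $X=A_v$ and $Z=A_fA_f^*-(a^2+N_2)BB^*$. Then $\abs Z_2=\varepsilon$ and
\begin{equation}\label{eq:XX}
 XX^*=Z-a(XB^*+BX^*)+N_2BB^*.
\end{equation}
Since $Q_kB=0$, it follows that
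\begin{equation}\label{eq:corner}
 \abs{Q_kX}_4^2=\abs{Q_kXX^*Q_k}_2\leq\varepsilon.
\end{equation}

We first prove \eqref{eq:goal} on $\PP_k$ for large $k$. Let $Q=Q_{\beta k}$. By \eqref{eq:coeff} and Hoeffding's bound for the binomial tail,
\[
 \norm{QB}_{S_2}^2=\sum_{i>(1+\beta)k/2}2^{-k}\binom ki\leq\ee^{-\beta^2k/2}.
\]
The sequence $q_j$ is decreasing. For $v\in\PP_k$, Lemma~\ref{lem:model} and \eqref{eq:coeff} therefore give
\begin{equation}\label{eq:N2}
 N_2=\sum_{n\geq1}\abs{\langle v,h_n\rangle}^2\sum_{j=0}^k\frac{q_jq_{k-j}}{q_k}\,2^{-n}\binom n{2j}\geq\frac{q_k}{2}\norm X_{S_2}^2.
\end{equation}
Inserting these bounds in \eqref{eq:XX} and using \eqref{eq:linear}, we obtain
\begin{align*}
 \abs{QXX^*Q}_2&\leq\varepsilon+q_k^{-1/2}\bigl(2a\norm X_{S_2}\norm{QB}_{S_2}+N_2\norm{QB}_{S_2}^2\bigr)\\
 &\leq\varepsilon+3q_k^{-1}\ee^{-\beta^2k/4}\bigl(\varepsilon+\norm v_*^2\bigr).
\end{align*}
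The coefficient tends to zero, because $q_k\geq1/(2k+1)$. By Lemma~\ref{lem:low}, we may apply Lemma~\ref{lem:high} with $M=\beta k$ and $K=14$. For $k$ larger than an absolute constant $k_0$, the term $\norm v_*^2$ can be absorbed. This proves \eqref{eq:goal} on $\PP_k$, uniformly in $k>k_0$.

For each $k\leq k_0$, the map $v\mapsto\abs{Q_kA_v}_4$ is a norm on the finite-dimensional space $\PP_k$. Indeed, $A_v(k+n,0)$ is a nonzero multiple of $\langle v,h_n\rangle$. So \eqref{eq:corner} gives \eqref{eq:goal} on $\PP_k$ in these finitely many cases too.

Thus \eqref{eq:goal} holds on $\PP_k$ with one constant for all $k$. Lemma~\ref{lem:high} with $M=k$, together with \eqref{eq:corner}, extends it to $\PP_\infty$. By \eqref{eq:linear},
\[
 \norm{U_f^2-a^2U_0^2}_{L^2(\mu)}\leq2a\sqrt{N_2}+\norm v_*^2\leq C\varepsilon,
\]
which is \eqref{eq:H1}.

Finally, put $\delta=\norm{\abs{U_f}^2-\abs{U_0}^2}_{L^2(\mu)}$ and $u=a^2+N_2$. By (a), $\int U_f^2\overline{U_0}^2\dd\mu=a^2$. Hence
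\begin{equation}\label{eq:distH}
 \inf_{\abs\lambda=1}\norm{U_f^2-\lambda U_0^2}_{L^2(\mu)}^2=\delta^2+2N_2,\qquad\delta^2=\varepsilon^2+(u-1)^2.
\end{equation}
We have shown that $a\sqrt{N_2}$ and $N_2$ are both at most $C\varepsilon$. Therefore
\[
 N_2=a^2N_2+N_2^2+(1-u)N_2\leq C\delta^2,
\]
which proves \eqref{eq:H2}.
\end{proof}

\subsection{The sharp constant for the first Hermite window}

\begin{proof}[End of the proof of Theorem~\ref{thm:hermite}]
Let $k=1$, so that $q_k=1/2$. Put $Q=Q_1$ and $P=I-Q$. Then $P$ has rank two, $B=PBP$ and $B^*B=P/2$. The matrix $X=A_v$ is antisymmetric and supported on $i+j\geq2$, so $PXP=0$. In block form,
\[
 X=\begin{pmatrix}0&-Y^{\mathsf T}\\Y&D\end{pmatrix},\qquad
 XX^*=\begin{pmatrix}Y^{\mathsf T}\overline Y&-Y^{\mathsf T}D^*\\-D\overline Y&YY^*+DD^*\end{pmatrix},\qquad D^{\mathsf T}=-D.
\]
Since $\norm{D^*Y}_{S_2}=\norm{D\overline Y}_{S_2}$, we get
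\[
 N_4=2\abs Y_4^4+4\abs{D\overline Y}_2^2+\abs D_4^4.
\]
By Lemma~\ref{lem:model}, $N_2=\abs{XB^*}_2^2=\norm Y_{S_2}^2$. As $Y$ has rank at most two, $\abs Y_4^4=2\norm Y_{S_4}^4\geq N_2^2$. Also $XB^*=QXB^*P$, so
\[
 \abs{N_3}=q_1^{-1}\abs{\tr(XX^*XB^*)}\leq\abs{D\overline Y}_2\sqrt{N_2}.
\]
By \eqref{eq:distH}, we may assume $N_2>0$. With $s^2=N_2$ and $t=\abs{N_3}/N_2$, the preceding bounds give $N_4\geq2s^4+4s^2t^2$. Then \eqref{eq:eps}, \eqref{eq:distH} and \eqref{eq:elementary} yield
\[
 \delta^2\geq(u-1)^2+us^2+s^2(a-2t)^2\geq2(\sqrt2-1)s^2.
\]
So \eqref{eq:H2} holds with $C^2=2+\sqrt2$.

For $v=h_3$, Lemma~\ref{lem:model} and \eqref{eq:coeff} give
\[
 N_2=\tfrac18\Bigl(1+\tbinom32\Bigr)=\tfrac12,\qquad N_4=q_0q_3+q_1q_2=\tfrac12.
\]
Thus $f=2^{1/4}h_3$ has $a=0$, $N_2=1/\sqrt2$ and $N_4=1$. Hence $\delta^2=2-\sqrt2$ and $\delta^2+2N_2=2$, whose quotient is $2+\sqrt2$.
\end{proof}

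\section{Comments}\label{sec:comments}

\subsection{Comparison to \cite{BR} and \cite{Ber}}

Theorems~\ref{thm:main} and~\ref{thm:modulus} are the optimal forms of Theorem~1.1 and Corollary~1.2 in \cite{BR}. By density, $\phi$ is also the best constant for polynomials, although no nonconstant polynomial attains it.

The two constants are particular to squares. For $G(z)=z$ one has $\int\abs G\dd\gamma=\sqrt\pi/2$, and so
\[
 \frac{\norm{G-G(0)}_2^2}{\inf_c\norm{\abs G-c}_2^2}=\frac4{4-\pi}>\phi^2,
 \qquad
 \frac{\inf_{\abs\lambda=1}\norm{G-\lambda}_2^2}{\norm{\abs G-1}_2^2}=\frac2{2-\sqrt\pi}>2+\sqrt2.
\]
Restricting the competitors to squares therefore strictly lowers the best constant in \eqref{eq:Ber}.

For Hermite windows, \cite{Ber} measures $\abs{U_f}-\abs{U_0}$ in $L^2$ and allows the constant to depend on $k$. It covers every finite Hermite expansion as base point. Theorem~\ref{thm:hermite} measures the intensities instead, and it concerns only the Gaussian base point. We have not found the best constant in \eqref{eq:H1} for $k\geq1$, or in \eqref{eq:H2} for $k\geq2$.

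\subsection{The moment and matrix viewpoints}

Lemma~\ref{lem:moment} is a counterpart, for holomorphic functions of Gaussian variables, of Pearson's inequality between skewness and kurtosis. A homogeneous polynomial has $b=0$, and the bound $\norm v_4^4\geq2$ is then known. It is contained, for instance, in Galatan's moment comparisons on a fixed Wiener chaos \cite{Gal}. The golden ratio is invisible on a fixed chaos. It comes from the dependence on $b$, and the extremizers have a nonzero component in every degree.

In quantum optics, $A_f$ and $T_f^\theta$ describe the output of a beam splitter, and the identities in Lemma~\ref{lem:model} are of a kind familiar there. The expansion \eqref{eq:loss} is the polarized form of the expansion of purity under loss used by Lupu-Gladstein, Hertz, Heshami and Goldberg \cite{LHHG}. We claim no novelty for these identities or for Lemma~\ref{lem:hankel}. The new steps are the compression in Lemma~\ref{lem:moment}, with its equality cases, and the estimates on low and high modes in Section~\ref{sec:hermite}.

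\end{document}
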